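\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On optimality of two-barrier regime switching between L\'evy processes with application to Chapter 11 bankruptcy}
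\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk models of Chapter 11 bankruptcy postulate that the surplus switches from a L\'evy process $X$ to another L\'evy process $\wt X$ below a reorganization barrier, and switches back at a higher safety barrier. We ask when this mechanism is optimal among all adapted switching rules. Let $X$ have negative mean and $\wt X$ positive mean, both with finite variance, and consider the long-run average of convex coercive running costs and a fixed cost per filing. If $\wt X$ has no positive jumps, a two-barrier rule is optimal, under an integrability condition that holds for all Lipschitz costs. No ordering of the two processes and no shape condition on either L\'evy measure is needed. For non-lattice $\wt X$, the absence of positive jumps is also necessary for this to hold for all $X$ and all costs. For every non-lattice pair and Lipschitz costs, two-barrier rules are asymptotically optimal as the filing cost vanishes. For $\wt X$ without positive jumps, we also prove a discounted version with an exponential grace period. It concerns a solvent company with a fixed dividend rate, a convex decreasing Lipschitz distress cost that is stayed during reorganization, and an emergence cost below the value of perpetual dividends.
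\end{abstract}

\noindent\textbf{AMS}: 60G51, 93E20, 91G05, 90B05

\section{Introduction}

A company in financial distress need not be liquidated at once. Under Chapter 11 of the U.S. bankruptcy code it continues to operate under supervision, and it may emerge once its position has improved. \cite{BCS07} and \cite{LLTZ20} describe this procedure by means of barriers. \cite{ZCLW20} and \cite{WYZ21} study a L\'evy version with endogenous regime switching. The surplus follows a process $X$ until it falls below a reorganization barrier $b$, and then follows a process $\wt X$ until it reaches a safety barrier $c>b$. For spectrally negative processes, \cite{WYZ21} show that a dividend barrier is the best response to this mechanism, if the L\'evy measure of $X$ has a log-convex tail and a further condition holds in the bounded variation case. They also observe that a badly placed safety barrier causes needless interventions. The mechanism itself is taken as given. It is therefore natural to ask whether it is the right one, and where its barriers should be.

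This is an optimal switching problem in which the regime determines the whole L\'evy triplet. For Brownian regimes, two-level rules were proved optimal by \cite{Rath77}, \cite{Doshi78} and \cite{WuChao14}; see \cite{BE10} and \cite{XY26} for other diffusions. With jumps, \cite{Tijms77} computes the cost of a two-level rule for a queue with two speeds, and \cite{FZ93} and \cite{FK02} prove optimality for a facility that is turned on and off. For two production rates, finite capacity and discounting, \cite{AFM20} find examples in which the two-level rule is not optimal. Without switching costs, \cite{HPY16} and \cite{NPY23} show that a single barrier is optimal when only the drift is controlled. In these jump models both regimes share the same demand or input process. We know of no optimality theorem for two unrelated L\'evy processes.

We first take the viewpoint of a regulator who minimizes the long-run average of convex coercive running costs and a fixed cost per filing. Here $X$ is the surplus net of dividends and has negative mean, $\wt X$ has positive mean, and both have finite variance. Theorem \ref{thm:main} states that a two-barrier rule is optimal whenever $\wt X$ has no positive jumps and the costs are integrable in the sense of (A3) below. The process $X$ may jump in both directions, the Gaussian parts may differ, and the L\'evy measures may have any shape. Theorem \ref{thm:converse} gives the converse: for every non-lattice $\wt X$ with positive jumps, there are a process $X$ and costs for which all two-barrier rules are suboptimal. Theorem \ref{thm:order} shows that the fixed cost is the only obstruction. For any non-lattice pair, the long-run law of the surplus dominates a translate of one explicit law in the convex order. For Lipschitz costs, two-barrier rules attain the resulting bound as the fixed cost tends to zero.

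We then return to discounting and to the bankruptcy time of \cite{WYZ21}. Theorem \ref{thm:disc} shows that the shareholders of a solvent company also choose a two-barrier rule, for any integrable $X$ and any $\wt X$ that can move upwards but has no positive jumps. It assumes a convex decreasing Lipschitz distress cost that is stayed during reorganization, and an emergence cost below the value of perpetual dividends. Throughout the paper the dividend rate in the solvency state is fixed. Joint optimization with a dividend barrier is not treated.

The main difficulty is that the relative value function can have many local minima. A controller might then file for reorganization only to exploit the volatility of $\wt X$. We first use the Wiener--Hopf factorizations of both processes to turn the cost of a two-barrier rule into that of an $(s,S)$ inventory policy. We then place the relative value function within one fixed cost of a non-decreasing convex function, which rules out such filings. The first step is in the spirit of the decomposition of \cite{FC85} and of the ladder height method of \cite{CS20} for impulse control. The second is a form of the $K$-convexity of \cite{Scarf60}. The explicit law above is the continuous-time analogue of the stationary law of an oscillating random walk, found by \cite{Bor81}; see also \cite{Vys24}.

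The paper proceeds as follows. Section \ref{sec:model} formulates the long-run problem and computes the cost of a two-barrier rule. Section \ref{sec:ver} constructs the optimal barriers and verifies their optimality. Section \ref{sec:jumps} allows positive jumps during reorganization, Section \ref{sec:disc} treats the discounted problem, and Section \ref{sec:ex} works out an example.

\section{Optimal Regime Switching under Chapter 11 Reorganization}\label{sec:model}

\subsection{Problem formulation}

Let $(\Omega,\mathcal F,\mathbf F,\PP)$ satisfy the usual conditions, and let $(X,\wt X)$ be a bivariate L\'evy process with respect to $\mathbf F$, started at the origin. State $0$ stands for solvency and state $1$ for reorganization.

\begin{definition}
Fix an initial state $(x,i)\in\R\times\{0,1\}$. A switching rule is an adapted c\`adl\`ag process $I$ with values in $\{0,1\}$ and $I(0-)=i$. Its surplus process is
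\[
U(t):=x+\int_0^t(1-I(s-))\,\dd X(s)+\int_0^tI(s-)\,\dd\wt X(s).
\]
A jump of $I$ from $0$ to $1$ is a filing, and a jump from $1$ to $0$ is an emergence. For $b<c$, the two-barrier rule $I^{b,c}$ ends each solvency period at the first passage of $U$ below $b$, and ends each reorganization at the first time that $U\ge c$.
\end{definition}

Under $I^{b,c}$, every period after the first needs an increment of size at least $c-b$, so the switching times do not accumulate. In Sections \ref{sec:model}--\ref{sec:jumps} we assume the following.
\begin{itemize}
\item[(A1)] $X(1)$ and $\wt X(1)$ have finite variances, $\E X(1)=-\mu<0$ and $\E\wt X(1)=\wt\mu>0$.
\item[(A2)] $K>0$, and $f_0,f_1:\R\to[0,\infty)$ are convex and tend to $\infty$ as $|x|\to\infty$.
\end{itemize}
Let $N(T)$ be the number of filings in $[0,T]$. Write $\underline J(I)$ and $\overline J(I)$ for the lower and upper limits, as $T\to\infty$, of
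\[
\frac1T\,\E\Big[\int_0^Tf_{I(t)}(U(t))\,\dd t+KN(T)\Big].
\]
A rule $I^*$ is optimal if $\overline J(I^*)\le\underline J(I)$ for every rule $I$. No stability or growth condition is imposed on competing rules. We put
\[
p_0:=\frac{\wt\mu}{\mu+\wt\mu},\qquad p_1:=\frac{\mu}{\mu+\wt\mu},\qquad \nu:=\mu p_0=\wt\mu p_1,\qquad k:=\nu K .
\]

\subsection{Preliminaries on Wiener--Hopf factors}

Let $S:=\sup_tX(t)$ and $\wt S:=-\inf_t\wt X(t)$. Let $\eta$ be the descending ladder height subordinator of $X$, and $\wt\eta$ the ascending one of $\wt X$. Their closed ranges are those of $-\inf_{s\le t}X(s)$ and $\sup_{s\le t}\wt X(s)$. Both are unkilled and have finite mean, and we normalize these means to $1$. Define the renewal measure $\cR$ and the stationary overshoot $Y$ of $\eta$ by
\[
\cR(\dd u):=\int_0^\infty\PP(\eta(t)\in\dd u)\,\dd t,\qquad \theta\,\E\ee^{-\theta Y}=-\log\E\ee^{-\theta\eta(1)},
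\]
and define $\wt\cR$ and $\wt Y$ from $\wt\eta$ in the same way. If $\wt X$ has no positive jumps, then $\wt Y=0$. Otherwise the law of $\wt Y$ has a non-zero absolutely continuous part. From now on $S,\wt S,Y,\wt Y$ denote independent copies of these variables, and $\cL(Z)$ is the law of $Z$.

Let $\Psi$ and $\wt\Psi$ be the characteristic exponents, so that $\E\ee^{\ii\xi X(t)}=\ee^{t\Psi(\xi)}$. The Wiener--Hopf factorization (Chapter 6 of \cite{Kyp14}, or Chapter XVIII of \cite{Feller71} in the compound Poisson case) states that
\begin{equation}\label{WH}
\Psi(\xi)\,\E\ee^{\ii\xi S}=-\ii\xi\mu\,\E\ee^{-\ii\xi Y},\qquad
\wt\Psi(\xi)\,\E\ee^{-\ii\xi\wt S}=\ii\xi\wt\mu\,\E\ee^{\ii\xi\wt Y}.
\end{equation}
It also states that $S$ has the law of $\chi(e_1)$, where $\chi$ is a subordinator, possibly zero, and $e_1$ is an independent unit exponential time. The same is true of $\wt S$.

By \eqref{WH} and (A1), $\E\sin(\xi(S+Y))=O(\xi)$ as $\xi\downarrow0$. Integrating in $\xi$ and applying Fatou's lemma gives $\E(S+Y)<\infty$. Likewise $\E(\wt S+\wt Y)<\infty$. Laplace transforms and the strong Markov property give the first two of the relations
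\begin{equation}\label{ren}
\cR*\cL(Y)=\one_{\{u>0\}}\dd u,\qquad \cR[x,x+y]\le\cR[0,y],\qquad 0\le\cR[0,x]-x\le\E\,\cR[0,Y]<\infty,
\end{equation}
where $x,y\ge0$, and the third follows from these two. The same relations hold for $\wt\cR$ and $\wt Y$.

Our key auxiliary function is
\begin{equation}\label{H}
H(x):=p_0\,\E f_0(x+P)+p_1\,\E f_1(x-Q),\qquad P:=S+\wt Y,\quad Q:=\wt S+Y .
\end{equation}
It is convex and tends to $\infty$ as $|x|\to\infty$. Our last standing assumption, which holds automatically for Lipschitz costs, is
\begin{itemize}
\item[(A3)] $H(x)<\infty$ for all $x\in\R$.
\end{itemize}

Let $\cC$ be the set of $C^2$ functions with bounded second derivative. By Taylor's formula and (A1), the generators of $X$ and $\wt X$ act on $\cC$ as
\begin{equation}\label{gen}
\cA v(x)=-\mu v'(x)+\int v''(x+y)\,\varrho(\dd y),\qquad
\wt\cA v(x)=\wt\mu v'(x)+\int v''(x+y)\,\wt\varrho(\dd y),
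\end{equation}
for some finite non-negative measures $\varrho$ and $\wt\varrho$.

\begin{lem}\label{lem:WH}
\emph{(i)} For $v\in\cC$, we have $\E\,\cA v(x+S)=-\mu\,\E v'(x-Y)$ and $\E\,\wt\cA v(x-\wt S)=\wt\mu\,\E v'(x+\wt Y)$.

\emph{(ii)} Let $F$ be continuous with at most linear growth. If $x\mapsto\E F(x+S)$ is non-negative and non-increasing, then $F\ge0$. If $\E F(x-\wt S)=0$ for all $x$, then $F=0$.
\end{lem}

\begin{proof}
(i) Since $\E(S+Y)<\infty$, \eqref{gen} gives $\E\,\cA v(x+S)+\mu\E v'(x-Y)=\int v''(x+y)\vartheta(\dd y)$ for a finite signed measure $\vartheta$ that does not depend on $v$. By \eqref{WH}, the left side vanishes for $v(x)=\ee^{\ii\xi x}$. Hence $\vartheta=0$. The second identity is symmetric.

(ii) Put $u(x):=\E F(x+S)$. The Markov property of $\chi$ gives
\[
\E\int_0^t\ee^{-s}F(x+\chi(s))\,\dd s=u(x)-\ee^{-t}\,\E u(x+\chi(t))\ge0 .
\]
Divide by $t$ and let $t\downarrow0$. For the last claim, apply the mirror argument to $F$ and $-F$.
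\end{proof}

\subsection{Long-run costs of switching rules}

We begin with two-barrier rules. For $z\ge b$, let $\zeta_z$ be the image under $u\mapsto z-u$ of the restriction of $\cR$ to $[0,z-b]$.

\begin{proposition}\label{prop:cost}
Under $I^{b,c}$, a solvency period started at $z\ge b$ has expected occupation measure $\mu^{-1}\zeta_z*\cL(S)$. If $\wt X$ has no positive jumps, then for every initial state
\begin{equation}\label{gbc}
\underline J(I^{b,c})=\overline J(I^{b,c})=g(b,c):=\frac{k+\int_{[0,c-b]}H(c-u)\,\cR(\dd u)}{\cR[0,c-b]} .
\end{equation}
\end{proposition}

\begin{proof}
The period has finite mean. Let $\omega_0$ be its expected occupation measure and $Z$ the surplus at its end. Then $Z$ is also the position of $z-\eta$ at its first passage below $b$. Write a hat for the Fourier transform. Dynkin's formula, applied to $X$ and then to $\eta$, gives
\begin{equation}\label{cycle}
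\Psi(\xi)\,\widehat\omega_0(\xi)=\E\ee^{\ii\xi Z}-\ee^{\ii\xi z}=-\ii\xi\,\E\ee^{-\ii\xi Y}\,\widehat\zeta_z(\xi).
\end{equation}
The zeros of $\Psi$ and $\wt\Psi$ are isolated, so \eqref{WH} yields $\omega_0=\mu^{-1}\zeta_z*\cL(S)$.

Now let $\wt X$ have no positive jumps. In the same way, a passage of $\wt X$ from $y$ up to $z$ has expected occupation measure $\wt\mu^{-1}(\one_{[y,z]}\dd u)*\cL(-\wt S)$. For a passage from $Z$ up to $z$, the measure $\omega_1$ satisfies $\wt\Psi\widehat\omega_1=\ee^{\ii\xi z}-\E\ee^{\ii\xi Z}$. By \eqref{cycle} and \eqref{WH}, $\omega_1=\wt\mu^{-1}\zeta_z*\cL(-Q)$. These formulas and (A3) show that the expected time and cost until the first visit to $(c,0)$ are finite. The process regenerates at $(c,0)$. A cycle has mean length $\nu^{-1}\zeta_c(\R)$ and mean cost $K+\nu^{-1}\int H\,\dd\zeta_c$, so the renewal reward theorem gives \eqref{gbc}.
\end{proof}

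Formula \eqref{gbc} is the average cost of an $(s,S)$ inventory policy with demand $\eta$, holding cost $H$ and ordering cost $k$. This does not yet prove optimality, because a general rule may emerge at a random level, even one below the level at which it filed. For a general rule, define
\[
\pi_i^T(\cdot):=\frac1T\,\E\int_0^T\one_{\{U(t)\in\,\cdot\,,\ I(t)=i\}}\,\dd t,\qquad i=0,1 .
\]
A \emph{limit pair} is a weak limit $(\pi_0,\pi_1)$ of these measures along a sequence $T_n\to\infty$ on which their first absolute moments stay bounded.

\begin{lem}\label{lem:limit}
Every limit pair satisfies $\pi_i(\R)=p_i$ and
\begin{equation}\label{balance}
\int\cA v\,\dd\pi_0+\int\wt\cA v\,\dd\pi_1=0,\qquad v\in\cC .
\end{equation}
If $\underline J(I)<\infty$, there are a limit pair and a number $r\ge0$ such that
\begin{align}
\underline J(I)&\ge\int f_0\,\dd\pi_0+\int f_1\,\dd\pi_1+Kr,\label{lsc}\\
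\int\wt\cA\varphi\,\dd\pi_1&\ge-kr\qquad\text{for all }\varphi\in\cC\text{ with }-k\le\varphi\le0.\label{switch}
\end{align}
\end{lem}

\begin{proof}
If $v\in\cC$ is bounded, so is $v'$, and \eqref{balance} follows from It\^o's formula for $v(U)$. For general $v$, put $v_n(x):=v(x)\phi(x/n)$, where $\phi$ is smooth, compactly supported and equal to $1$ near $0$. The functions $v_n''$ are uniformly bounded. By \eqref{gen}, $\cA v_n\to\cA v$ and $\wt\cA v_n\to\wt\cA v$ pointwise, with a common bound $C(1+|x|)$. Dominated convergence gives \eqref{balance}. The choice $v(x)=x$ gives $\pi_i(\R)=p_i$.

Let $T_n$ realize $\underline J(I)<\infty$. By (A2), the first absolute moments and $\E N(T_n)/T_n$ are bounded. Pass to a subsequence on which the measures converge and $\E N(T_n)/T_n\to r$. The portmanteau theorem gives \eqref{lsc}. Finally, the product rule for $I\varphi(U)$ gives
\[
\E\int_0^TI(t)\,\wt\cA\varphi(U(t))\,\dd t
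=\E\big[I(T)\varphi(U(T))\big]-i\varphi(x)-\E\sum_{0\le t\le T}\big(I(t)-I(t-)\big)\varphi(U(t)).
\]
A filing contributes at most $0$ to the sum, and an emergence contributes at most $k$. There are at most $N(T)+1$ emergences, so \eqref{switch} follows.
\end{proof}

\section{Optimal Barriers and Verification of the Optimality}\label{sec:ver}

In this section $\wt X$ has no positive jumps, so that $P=S$. For $g\ge\min H$, write $\{H\le g\}=[b_g,d_g]$ and define
\[
G_g:=(H-g)\one_{(b_g,\infty)},\qquad \Delta_g(x):=\int G_g(x-u)\,\cR(\dd u).
\]
Both functions are continuous, vanish on $(-\infty,b_g]$ and are non-positive on $(-\infty,d_g]$. For every finite stopping time $\sigma$ of $\eta$, the strong Markov property gives
\begin{equation}\label{DP}
\Delta_g(x)=\E\int_0^\sigma G_g(x-\eta(t))\,\dd t+\E\,\Delta_g(x-\eta(\sigma)).
\end{equation}
Two lemmas prepare the verification. The first selects the barriers.

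\begin{lem}\label{lem:barriers}
There is a unique $g^*>\min H$ such that $\min_x\Delta_{g^*}(x)=-k$. The minimum is attained at some $c^*\in(b_{g^*},d_{g^*}]$. With $b^*:=b_{g^*}$, we have $g^*=g(b^*,c^*)=\min_{b<c}g(b,c)$.
\end{lem}

\begin{proof}
Take $\sigma=\inf\{t\ge0:x-\eta(t)\le d_g\}$ in \eqref{DP}. The integrand is then positive, so $\Delta_g$ attains its infimum on $[b_g,d_g]$. Let $x_0$ minimize $H$. We have $G_g=(H-g)\wedge0$ to the left of $x_0$ and $G_g=H-g$ to its right. Hence $\Delta_g(x)$ is jointly continuous, and $\min\Delta_g$ is continuous in $g$. This minimum is $0$ at $g=\min H$. It is at most $\Delta_g(x_0)$, which tends to $-\infty$ as $g\to\infty$. Thus $g^*$ and $c^*$ exist, and $\Delta_{g^*}(c^*)=-k$ says that $g(b^*,c^*)=g^*$.

Let $b<c$. If $b>d_{g^*}$, then $H>g^*$ on $[b,c]$ and $g(b,c)>g^*$. Otherwise take $\sigma=\inf\{t\ge0:\eta(t)>c-b\}$. Since $H-g^*\ge G_{g^*}$ and $c-\eta(\sigma)\le d_{g^*}$,
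\[
\int_{[0,c-b]}\big(H(c-u)-g^*\big)\cR(\dd u)\ge\Delta_{g^*}(c)-\E\,\Delta_{g^*}(c-\eta(\sigma))\ge-k .
\]
Hence $g(b,c)\ge g^*$. This also proves that $g^*$ is unique.
\end{proof}

From now on we drop the subscript $g^*$ from $G$, $\Delta$ and $d$. The next lemma takes the place of any shape condition on the L\'evy measures.

\begin{lem}\label{lem:sandwich}
There is a non-decreasing convex function $m$ such that $\Delta\le m\le\Delta+k$.
\end{lem}

\begin{proof}
For $p>d$, consider the supporting line of $H-g^*$ at $p$ with slope $H'_+(p)\ge0$. It lies below $H-g^*$, so it is non-positive at $b^*$, and hence on $(-\infty,b^*]$. It therefore lies below $G$ on all of $\R$:
\begin{equation}\label{tangent}
G(p+s)-G(p)\ge H'_+(p)\,s,\qquad p>d,\ s\in\R .
\end{equation}
For $y\in\R$, put $\sigma:=\inf\{t\ge0:y-\eta(t)\le d\}$ and $\beta(y):=\E\int_0^\sigma H'_+(y-\eta(t))\,\dd t\in[0,\infty)$. Apply \eqref{DP} at $z$ and at $y$ with this same $\sigma$. By \eqref{tangent},
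\[
\Delta(z)-\Delta(y)\ge\beta(y)(z-y)+\E\big[\Delta(z-\eta(\sigma))-\Delta(y-\eta(\sigma))\big]\ge\beta(y)(z-y)-k,
\]
because $\Delta\ge-k$ everywhere and $\Delta\le0$ on $(-\infty,d]$. The function $m(z):=\sup_y\{\Delta(y)+\beta(y)(z-y)\}$ has the required properties.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume \emph{(A1)--(A3)}, and suppose that $\wt X$ has no positive jumps. Let $g^*,b^*,c^*$ be as in Lemma \ref{lem:barriers}. Then, for every initial state and every switching rule $I$,
\[
\underline J(I)\ge g^*=\overline J(I^{b^*,c^*}).
\]
In particular, the two-barrier rule $I^{b^*,c^*}$ is optimal.
\end{thm}

\begin{proof}
The equality follows from Proposition \ref{prop:cost} and Lemma \ref{lem:barriers}. For the inequality we may assume that $\underline J(I)<\infty$. Take $(\pi_0,\pi_1)$ and $r$ from Lemma \ref{lem:limit}.

Suppose first that $f_0$ and $f_1$ are Lipschitz. A superscript $\varepsilon$ denotes convolution with a smooth probability density $\rho$ supported in $[-\varepsilon,\varepsilon]$. The distribution $G''$ is a finite signed measure, and $\rho*\cR$ is bounded by \eqref{ren}. Hence $\Delta^\varepsilon\in\cC$. Since $m-\Delta$ is bounded, also $m^\varepsilon\in\cC$. The function $m^\varepsilon$ is non-decreasing and convex, so $\wt\cA m^\varepsilon\ge0$ by \eqref{gen}. Applying \eqref{switch} to $\varphi=\Delta^\varepsilon-m^\varepsilon$, we obtain
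\begin{equation}\label{step1}
\int\wt\cA\Delta^\varepsilon\,\dd\pi_1\ge-kr .
\end{equation}

Choose $w\in\cC$ with $\wt\mu w'(x)=g^*-\E f_1^\varepsilon(x-\wt S)$. Since $\wt Y=0$, the two parts of Lemma \ref{lem:WH} give
\begin{equation}\label{step2}
\wt\cA w+f_1^\varepsilon=g^* .
\end{equation}
Put $v:=w+\Delta^\varepsilon/\nu$ and $F:=\cA v+f_0^\varepsilon-g^*$. By \eqref{ren}, $\E(\Delta^\varepsilon)'(x-Y)=G^\varepsilon(x)$. Lemma \ref{lem:WH}(i) and the identities $\nu=\mu p_0=\wt\mu p_1$ therefore yield
\begin{align*}
p_0\,\E F(x+S)&=p_1\big(\E f_1^\varepsilon(x-Q)-g^*\big)-G^\varepsilon(x)+p_0\big(\E f_0^\varepsilon(x+S)-g^*\big)\\
&=(H-g^*-G)^\varepsilon(x).
\end{align*}
The function $H-g^*-G=(H-g^*)\one_{(-\infty,b^*]}$ is non-negative and non-increasing. Hence $F\ge0$ by Lemma \ref{lem:WH}(ii). Combining this with \eqref{step2}, \eqref{balance} and \eqref{step1}, we get
\[
\int f_0^\varepsilon\,\dd\pi_0+\int f_1^\varepsilon\,\dd\pi_1-g^*
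\ge-\int\cA v\,\dd\pi_0-\int\wt\cA w\,\dd\pi_1
=\frac1\nu\int\wt\cA\Delta^\varepsilon\,\dd\pi_1\ge-Kr .
\]
Let $\varepsilon\downarrow0$. By \eqref{lsc}, $\underline J(I)\ge g^*$.

In general, put $f_i^{(n)}(x):=\inf_y\{f_i(y)+n|x-y|\}$. These functions are Lipschitz, satisfy (A2) and increase to $f_i$. Let $H_n,g_n^*,b_n^*,c_n^*$ be the associated objects. Then $\underline J(I)\ge g_n^*$, and $H_n\uparrow H$ locally uniformly by Dini's theorem. By Lemma \ref{lem:barriers}, $g_n^*\le g^*$ and $[b_n^*,c_n^*]$ lies in the compact set $B:=\{H_1\le g^*\}$. Thus
\[
g^*\le g(b_n^*,c_n^*)\le g_n^*+\max_B\,(H-H_n),
\]
and $g_n^*\to g^*$.
\end{proof}

\begin{rem}
After replacing $U$ by $-U$ and exchanging the regimes, Theorem \ref{thm:main} also covers the case in which $X$ has no negative jumps and $\wt X$ has jumps of both signs. The strict and weak inequalities in the definition of $I^{b,c}$ are then exchanged.
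\end{rem}

\section{Reorganization with Positive Jumps}\label{sec:jumps}

Both processes may now jump in both directions. We call a L\'evy process \emph{non-lattice} if it is not confined to a set $\alpha\mathbb Z$. Equivalently, its characteristic exponent vanishes only at $0$. Two-barrier rules need no longer regenerate, and the next lemma replaces the renewal argument.

\begin{lem}\label{lem:stable}
Let $I=I^{b,c}$ and let $f_0,f_1$ be Lipschitz. The first absolute moments of $\pi_0^T$ and $\pi_1^T$ are bounded for $T\ge1$, and the following hold.

\emph{(i)} The expected time and the expected running cost between $T$ and the next filing are $o(T)$.

\emph{(ii)} If $\pi_i^{T_n}\to\pi_i$ for $i=0,1$ and $T_n\to\infty$, then $\int f_i\,\dd\pi_i^{T_n}\to\int f_i\,\dd\pi_i$. Moreover, $\pi_0=p_0\,\zeta*\cL(S)$ for a probability measure $\zeta$ on $[b,\infty)$.

\emph{(iii)} $\limsup_{T\to\infty}\E N(T)/T\le\nu/(c-b)$.
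\end{lem}

\begin{proof}
Put $\ell_0(x):=2\mu x-\Var X(1)$ and $\ell_1(x):=-2\wt\mu x-\Var\wt X(1)$. Then
\[
U(t)^2+\int_0^t\ell_{I(s)}(U(s))\,\dd s
\]
is a martingale. We have $U\ge b$ in state $0$ and $U\le c$ in state $1$. On these half-lines $\ell_i(x)\ge2(\mu\wedge\wt\mu)|x|-C$, which gives the moment bound. Along a convergent sequence, \eqref{balance} with $v(x)=x^2$ and the portmanteau theorem give
\[
0=\sum_i\int\ell_i\,\dd\pi_i\le\liminf_n\sum_i\int\ell_i\,\dd\pi_i^{T_n}=-\limsup_n\frac{\E U(T_n)^2}{T_n}.
\]
Hence $\E U(T)^2=o(T)$ and $\sum_i\int\ell_i\,\dd\pi_i^{T_n}\to\sum_i\int\ell_i\,\dd\pi_i$. So $|x|$ is uniformly integrable along the sequence, which proves the first claim in (ii).

By Wald's identity and \eqref{ren}, the time from $T$ to the next filing has mean $O(1+\E|U(T)|)$. By optional stopping, the expected integral of $\ell_I(U)$ over this interval is at most $\E U(T)^2$. This proves (i).

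Now add the occupation measures of Proposition \ref{prop:cost} over the solvency periods that begin in $[0,T]$. By (i), the expected sum differs from $T\pi_0^T$ by a measure of mass $o(T)$. Thus $\pi_0$ is a weak limit of measures $\zeta^n*\cL(S)$ with $\zeta^n$ carried by $[b,\infty)$. The $\zeta^n$ are then tight, and the second claim in (ii) follows. At least $N(T)-1$ of these periods begin with an emergence, and each of them has mean length at least $(c-b)/\mu$. Since $\pi_0^T(\R)\to p_0$, we obtain (iii).
\end{proof}

We first show that the hypothesis of Theorem \ref{thm:main} is necessary. When losses come in whole units, the fractional part of the surplus is idle capital. An overshoot prevents a barrier from controlling that part.

\begin{thm}\label{thm:converse}
Let $\wt X$ be non-lattice, with positive mean, finite variance and positive jumps. There are a process $X$, which is the negative of a Poisson process, Lipschitz costs $f_0=f_1$ and a constant $K$ satisfying \emph{(A1)--(A3)}, and a rule $I$, such that from the initial state $(0,0)$
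\[
\overline J(I)<\inf_{b<c}\underline J(I^{b,c}).
\]
\end{thm}

\begin{proof}
Let $\|y\|$ be the distance from $y$ to $\mathbb Z$. Since $\cL(\wt Y)$ has an absolutely continuous part, $2\gamma:=\min_t\E\|t+\wt Y\|$ is positive. By \eqref{WH}, $\wt\eta$ is non-lattice. The overshoot of $\wt X$ over a high level therefore converges in law to $\wt Y$; see \cite{BHS99}. The functions $\|t+\cdot\|$ are bounded and equicontinuous, so there is $z_0$ with the following property. If $c-x\ge z_0$, the position $y$ of $x+\wt X$ on its first entrance into $[c,\infty)$ satisfies $\E\|y\|\ge\gamma$.

Let $-X$ be a Poisson process of rate $\mu$, independent of $\wt X$, and put
\[
f_0(x)=f_1(x)=f(x):=\max\{x,-20nx\},\qquad K:=\frac{n(n+1)}{2\mu}.
\]
We shall first choose a large integer $n\ge5$, and then a small $\mu$. A cycle runs from one filing to the next. Suppose that its solvency period visits the $j$ levels $y,y-1,\dots,y-j+1$. This period has mean length $j/\mu$. Its mean cost, together with $K$, is $(nj+D)/\mu$, where
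\[
D:=\frac{n(n+1)}2+\sum_{l=0}^{j-1}f(y-l)-nj .
\]
The sum is convex in the lowest level $u=y-j+1$. Its slope is $j$ for $u>0$ and $j-1-20n$ for $-1<u<0$. Hence
\begin{equation}\label{D}
D\ge\tfrac12(j-n)(j-n-1)+j\,|y-j+1|\qquad\text{if }j\le10n,
\end{equation}
and equality holds for every $j$ when $y\ge j-1$. If $j>10n$, then $f(x)\ge|x|$ gives $D\ge(j^2-1)/4-nj\ge j$.

\emph{Two-barrier rules.} These estimates give $D\ge n^2/8$ for $j\le n/2$, $D\ge n\|y\|/2$ for $n/2<j<2n$, and $D\ge j$ for $j\ge2n$. In all three cases,
\[
D-\gamma j/4\ge n(\|y\|-\gamma)/2 .
\]
Consider a cycle of $I^{b,c}$ that starts at $x\le b$. If $c-x\ge z_0$, it follows that $\E[D-\gamma j/4]\ge0$. If $c-x<z_0$, then $\E j\le1+\E(y-x)\le1+\wt\cR[0,z_0]$. Since $D-\gamma j/4\ge(n+1)(n/2-j)$, the same conclusion holds once $n\ge2+2\wt\cR[0,z_0]$. Thus the mean cost of each cycle is at least $n+\gamma/4$ times its mean solvency time. Sum over the cycles that begin in $[0,T]$ and use Lemma \ref{lem:stable}(i). This gives
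\begin{equation}\label{lowerbc}
\underline J(I^{b,c})\ge p_0\,(n+\gamma/4)\qquad\text{for all }b<c .
\end{equation}

\emph{A better rule.} Put $\epsilon:=\gamma/16$ and $O:=\bigcup_{l\ge n}(l,l+\epsilon)$, the union being over integers. Let $I$ file when $U<0$, and emerge when the running maximum of $U$ since the filing first enters $O$. Every filing occurs at some $x\in[-1,0)$. Since $O$ is open, $U$ equals its running maximum at emergence. The emergence level $y\in\overline O$ is therefore the position of $x+\wt\eta$ at its entrance time into $O$.

We claim that $\E(y-n+1)^2=o(n)$, uniformly in $x$. For every $A>0$, the overshoot of $x+\wt\eta$ over $n$ has second moment at most $A^2+\wt\cR[0,n+1]\int_{(A,\infty)}u^2\,\Pi(\dd u)$, where $\Pi$ is the L\'evy measure of $\wt\eta$. Since $\int u^2\,\Pi(\dd u)=2\E\wt Y<\infty$, this second moment is $o(n)$. After that passage, observe $x+\wt\eta$ at the times of a unit Poisson process. Modulo $1$, the support of $\wt\eta(e_1)$ is a closed semigroup of the circle, hence a subgroup. It is the whole circle because $\wt\eta$ is non-lattice. By compactness, each observation falls in $O$ with conditional probability bounded away from $0$. The further distance travelled thus has a second moment bounded in $n$ and $x$, which proves the claim.

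Fix $n$ so large that, in addition, $\E(y-n+1)^2\le2\epsilon n$. Here $j=\lfloor y\rfloor+1>n$, so the equality case of \eqref{D} gives $\E D\le2\epsilon\,\E j$. Let $\sigma$ be the length of the reorganization. Since $U\le y$ during it, $\wt\mu\,\E\sigma\le\E(y-x)$. By Wald's second identity and Doob's inequality, both $\sigma$ and the maximum of $|U|$ during the reorganization are bounded in $L^2$, uniformly in $x$. The mean running cost of the reorganization is therefore at most a constant $C$ that does not depend on $x$ or $\mu$.

If $\mu C\le\epsilon$, the mean cost of each cycle is at most $n+3\epsilon$ times its mean length. Cycle lengths have bounded second moments, and on average at most $\mu T$ cycles begin in $[0,T]$. So the cycle in progress at $T$ has mean length $O(\sqrt T)$. Summing over cycles gives $\overline J(I)\le n+3\gamma/16$. Since $p_0\to1$ as $\mu\downarrow0$, this is smaller than the right side of \eqref{lowerbc} for small $\mu$.
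\end{proof}

The failure disappears with the fixed cost. The next result makes no assumption on the direction of the jumps.

\begin{thm}\label{thm:order}
Assume \emph{(A1)--(A3)}, and let $X$ and $\wt X$ be non-lattice.

\emph{(i)} For every limit pair of every rule there is $a\in\R$ such that, for all convex $\varphi$,
\[
\int\varphi\,\dd\pi_0\ge p_0\,\E\varphi(a+P),\qquad\int\varphi\,\dd\pi_1\ge p_1\,\E\varphi(a-Q).
\]
Consequently, $\underline J(I)\ge\min H$ for every rule $I$.

\emph{(ii)} If $f_0$ and $f_1$ are Lipschitz, then for all $b<c$,
\[
\overline J(I^{b,c})\le\max_{[b,c]}H+\wt\cR[0,c-b]\big(H'_+(c)-H'_-(b)\big)+\frac{\nu K}{c-b}.
\]
In particular, let $x_0$ minimize $H$, and take $b=x_0+\sqrt K$ and $c=x_0+2\sqrt K$. Then both $\overline J(I^{b,c})$ and $\inf_I\underline J(I)$ tend to $\min H$ as $K\downarrow0$.
\end{thm}

\begin{proof}
(i) Let $U_i$ have law $\pi_i/p_i$ and be independent of $P$ and $Q$. Take $v(x)=\ee^{\ii\xi x}$ in \eqref{balance}, multiply by $\E\ee^{\ii\xi(S-\wt S)}$ and use \eqref{WH}. This gives
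\begin{equation}\label{PQ}
\cL(U_0-Q)=\cL(U_1+P).
\end{equation}
Put $a:=\E U_0-\E P=\E U_1+\E Q$.

Since $S$ has the law of $\chi(e_1)$, the function $1/(\theta\,\E\ee^{-\theta S})$ is the Laplace transform of $\one_{\{u>0\}}\dd u+\kappa(\dd u)$, where $\kappa$ is a non-negative measure on $[0,\infty)$ of mass $\E S$. Let $M_0$ be the convolution of this sum with $\wt\cR$. Then $M_0\ge0$ is carried by $[0,\infty)$, and $M_0*\cL(P)=x^+\dd x$. By \eqref{ren}, $M_0-x^+\dd x$ is translation bounded, meaning that its total variation on unit intervals is bounded. Symmetrically, there is $M_1\ge0$ on $(-\infty,0]$ such that $M_1*\cL(-Q)=x^-\dd x$ and $M_1-x^-\dd x$ is translation bounded.

Put $\Theta_i:=M_i*\cL(U_i)$ and $\Sigma:=\Theta_0-\Theta_1-(x-a)\,\dd x$. The measure $\Sigma$ is translation bounded. By \eqref{PQ}, its convolution with $\cL(P-Q)$ has density
\[
\E(x-U_0+Q)^+-\E(x-U_1-P)^--(x-a-\E P+\E Q)=0 .
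\]
The characteristic functions of $S$ and $\wt S$ have no zeros. By \eqref{WH} and the non-lattice assumption, neither has that of $P-Q$. We use Wiener's theorem (Chapter 9 of \cite{Rudin91}): a bounded function vanishes a.e.\ if it is annihilated by convolution with an integrable function whose Fourier transform has no zeros. Apply it to $\Sigma*\rho$, for continuous compactly supported $\rho$, and to the convolution of $\cL(P-Q)$ with a Gaussian density. We obtain $\Sigma=0$. Therefore
\begin{equation}\label{Theta}
\Theta:=\Theta_0-(x-a)^+\dd x=\Theta_1-(x-a)^-\dd x
\end{equation}
is non-negative, since it equals $\Theta_0$ on $(-\infty,a]$ and $\Theta_1$ on $(a,\infty)$.

The continuous function $\vartheta_0(x):=\E(x-U_0)^+-\E(x-a-P)^+$ is a density of $\Theta*\cL(P)$, so $\vartheta_0\ge0$. As $U_0$ and $a+P$ have the same mean,
\begin{equation}\label{cx}
\E\varphi(U_0)=\E\varphi(a+P)+\int\vartheta_0(x)\,\varphi''(\dd x)
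\end{equation}
for all convex $\varphi$. The same holds for $U_1$ and $a-Q$, with the density of $\Theta*\cL(-Q)$ in place of $\vartheta_0$. Together with \eqref{lsc}, this proves (i).

(ii) Take a limit pair along a sequence that realizes $\overline J(I^{b,c})$. The measure $\Theta_0$ is carried by $[b,\infty)$ and $\Theta_1$ by $(-\infty,c]$. By \eqref{Theta}, $a\in[b,c]$ and $\Theta$ is carried by $[b,c]$. By Lemma \ref{lem:stable}(ii), $\Theta_0$ has density $\int\wt\cR[0,x-z]\,\zeta(\dd z)$. Hence $\Theta\le\wt\cR[0,c-b]\one_{[b,c]}\dd x$, and
\[
\vartheta_0(x)\le\wt\cR[0,c-b]\;\PP(b+P\le x\le c+P).
\]
This holds for every $x$, because the left side is continuous and the right side is upper semicontinuous. Insert it in \eqref{cx} with $\varphi=f_0$, and argue in the same way for $f_1$. We get
\[
\int f_0\,\dd\pi_0+\int f_1\,\dd\pi_1\le H(a)+\wt\cR[0,c-b]\big(H'_+(c)-H'_-(b)\big).
\]
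Parts (ii) and (iii) of Lemma \ref{lem:stable} give the stated bound. For the last claim, note that $H'_+(c)$ and $H'_-(b)$ both tend to $H'_+(x_0)$.
\end{proof}

\section{Discounted Dividends until Chapter 11 Bankruptcy}\label{sec:disc}

We now let the shareholders decide when to file and when to emerge. While solvent, the company pays dividends at rate $\delta$, already deducted in $X$, and the shareholders bear a distress cost at rate $f(U)$. Both payments are stayed during reorganization. A filing costs $K_0$ and an emergence costs $K_1$. As in \cite{WYZ21}, bankruptcy occurs when a reorganization outlasts an independent exponential grace period of rate $\lambda\ge0$. With discount rate $q>0$, integrating out the grace periods gives the expected present value
\[
V_I(x,i):=\E\Big[\int_0^\infty\ee^{-\Lambda(t)}(1-I(t))\big(\delta-f(U(t))\big)\dd t-\sum_{t\ge0:\,I(t)\ne I(t-)}\ee^{-\Lambda(t)}K_{I(t-)}\Big],
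\]
where $\Lambda(t):=qt+\lambda\int_0^tI(s)\,\dd s$. In place of (A1)--(A3), we assume the following.
\begin{itemize}
\item[(B1)] $\E|X(1)|<\infty$. The process $\wt X$ has no positive jumps and is not non-increasing.
\item[(B2)] $f\not\equiv0$ is convex, non-increasing and Lipschitz, with $f(\infty)=0$.
\item[(B3)] $K_0,K_1\ge0$, $K:=K_0+K_1>0$ and $K_1<\delta/q$.
\end{itemize}
The means of $X$ and $\wt X$ may now have any sign.

Let $\theta>0$ solve $\log\E\ee^{\theta\wt X(1)}=q+\lambda$. Let $\overline X$ and $\underline X$ be the supremum and infimum of $X$ up to an independent exponential time $e_q$ of rate $q$. By the Wiener--Hopf factorization, $\cL(X(e_q))=\cL(\overline X)*\cL(\underline X)$, and $-\underline X$ has the law of $\eta_q(e_1)$ for a subordinator $\eta_q$, possibly zero. The function
\[
h(x):=K_0+\big(\delta-\E f(x+\overline X)\big)/q
\]
is concave and increases from $-\infty$ to $K_0+\delta/q$. Hence $\ee^{-\theta x}h(x)$ attains a maximum $\overline C>0$ at some $x_1$. For $0<C\le\overline C$, put $h_C(x):=h(x)-C\ee^{\theta x}$, write $\{h_C\ge0\}=[b_C,d_C]$, and define
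\[
G_C:=h_C\one_{(b_C,\infty)},\qquad\Delta_C(x):=\E\,G_C(x+\underline X).
\]
Then $\Delta_C=0$ on $(-\infty,b_C]$ and $\Delta_C\ge0$ on $(-\infty,d_C]$.

\begin{lem}\label{lem:disc}
There are $C\in(0,\overline C)$ and $c_C>b_C$ such that $\Delta_C(c_C)=\max\Delta_C=K$. Moreover, there is a continuous function $m$, which is an infimum of functions $\alpha-\beta\ee^{\theta x}$ with $\alpha,\beta\ge0$, such that $\Delta_C-K\le m\le\Delta_C$ on $\R$ and $m=0$ on $(-\infty,c_C]$.
\end{lem}

\begin{proof}
For $y\in\R$, let $\sigma:=\inf\{t\ge0:y-\eta_q(t)\le d_C\}$. For every $z$, the analogue of \eqref{DP} is
\begin{equation}\label{DPq}
\Delta_C(z)=\E\int_0^\sigma\ee^{-t}G_C(z-\eta_q(t))\,\dd t+\E\big[\ee^{-\sigma}\Delta_C(z-\eta_q(\sigma));\,\sigma<\infty\big].
\end{equation}
Taking $z=y$ shows that $\Delta_C$ attains its supremum on $[b_C,d_C]$. We have $G_C=h_C^+$ to the left of $x_1$ and $G_C=h_C$ to its right, so $\max\Delta_C$ is continuous in $C$. It vanishes at $\overline C$. As $C\downarrow0$, $\Delta_C(x)\to\E h^+(x+\underline X)$, which exceeds $K$ for large $x$ by (B3). This gives $C$ and $c_C$.

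For $p>d_C$, put $\alpha(p):=h(p)-h'_+(p)/\theta$ and $\beta(p):=C\ee^{\theta p}-h'_+(p)/\theta$. Then $\beta(p)\ge0$, because $h_C$ decreases on $(d_C,\infty)$. The concavity of $h$ and the inequality $s\le(\ee^{\theta s}-1)/\theta$ give
\[
h_C(p+s)\le\alpha(p)-\beta(p)\ee^{\theta s},\qquad s\in\R,
\]
with equality at $s=0$. The right side is non-increasing in $s$, and it is non-negative when $p+s=b_C$. Hence $\alpha(p)\ge0$, and the inequality remains true with $G_C$ in place of $h_C$. Define
\[
L_y(z):=\E\int_0^\sigma\ee^{-t}\big[\alpha(y-\eta_q(t))-\beta(y-\eta_q(t))\,\ee^{\theta(z-y)}\big]\dd t,\qquad m:=\inf_yL_y .
\]
By \eqref{DPq}, $\Delta_C(z)\le L_y(z)+K$ and $L_y(y)\le\Delta_C(y)$. Thus $\Delta_C-K\le m\le\Delta_C$. The function $m$ is non-increasing, and it is continuous because it is finite and concave in $\ee^{\theta x}$. Finally, $m\le0$ since $L_y=0$ for $y\le d_C$, while $m(c_C)\ge0$. So $m=0$ on $(-\infty,c_C]$.
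\end{proof}

\begin{thm}\label{thm:disc}
Assume \emph{(B1)--(B3)}, and let $b_C<c_C$ be as in Lemma \ref{lem:disc}. The two-barrier rule $I^{b_C,c_C}$ maximizes $V_I(x,0)$ for every $x\in\R$, and it maximizes $V_I(x,1)$ for every $x\le c_C$. With $w(x):=C\,\E[\ee^{\theta\underline X}]\,\ee^{\theta x}$, the maximal values are $w(x)-K_0+\Delta_C(x)$ and $w(x)$, respectively.
\end{thm}

\begin{proof}
Put $v_0:=w-K_0+\Delta_C$ and $v_1:=w+m$. By Lemma \ref{lem:disc},
\begin{equation}\label{obst}
v_0\ge v_1-K_0,\qquad v_1\ge v_0-K_1,
\end{equation}
with equality in the first relation on $(-\infty,b_C]$ and in the second at $c_C$.

The function $\phi:=-h_C\one_{(-\infty,b_C]}$ is non-negative and non-increasing, and $G_C=h_C+\phi$. The Wiener--Hopf factorization gives
\[
v_0(x)=\E\int_0^\infty\ee^{-qt}\big(\delta-f(x+X(t))\big)\dd t+u(x),\qquad u(x):=\E\sup_{s\le e_q}\phi(x+X(s)).
\]
This shows that $v_0$ is bounded on $[b_C,\infty)$. It equals $w-K_0$ elsewhere, so $v_0$ and, by \eqref{obst}, $v_1$ are bounded. As in \cite{CST13}, $\ee^{-qt}u(x+X(t))$ is the conditional expectation given $\mathcal F_t$ of
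\[
\one_{\{t<e_q\}}\sup_{t\le s\le e_q}\phi(x+X(s)).
\]
This quantity is non-increasing in $t$, and it is constant until $x+X$ first passes below $b_C$. Hence
\[
\ee^{-qt}v_0(x+X(t))+\int_0^t\ee^{-qs}\big(\delta-f(x+X(s))\big)\dd s
\]
is a supermartingale, and it is a martingale until that passage time.

Next, $v_1$ is an infimum of functions $\alpha+\beta\ee^{\theta x}$ with $\alpha\ge0$ and $\beta\in\R$. By the choice of $\theta$, the process $\ee^{-(q+\lambda)t}v_1(x+\wt X(t))$ is a supermartingale. For $x\le c_C$ it is a martingale until $x+\wt X$ reaches $c_C$, because $v_1=w$ on $(-\infty,c_C]$ and there is no overshoot.

For any rule $I$, apply optional stopping conditionally on each period between switches, and use \eqref{obst} at each switch. Let $\tau$ be the minimum of $T$ and the $n$-th switching time. Then $v_i(x)$ is at least the expected payoff on $[0,\tau]$ plus $\E[\ee^{-\Lambda(\tau)}v_{I(\tau)}(U(\tau))]$. Let $n\to\infty$ and then $T\to\infty$. Monotone convergence for the costs and bounded convergence for the other terms give $v_i(x)\ge V_I(x,i)$. For $I^{b_C,c_C}$ and the stated initial states, every step is an equality.
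\end{proof}

\section{An Illustrative Example}\label{sec:ex}

We return to the long-run problem. Let $X$ be a Cram\'er--Lundberg process with claim intensity $\lambda_0$, exponential claims of mean $z$, and premium rate $p>0$ net of dividends. Assume that $\mu=\lambda_0z-p>0$. Let $\wt X$ be any L\'evy process without positive jumps that has positive mean and a finite third moment. We measure the surplus from its target level and take $f_0(x)=f_1(x)=x^2$.

Here $S$ and $Y$ are exponential with means $pz/\mu$ and $z$. The measure $\cR$ is Lebesgue measure on $[0,\infty)$ plus an atom of mass $z$ at $0$, and $\E\wt S=\Var\wt X(1)/(2\wt\mu)$. Hence $H(x)=(x-x_0)^2+H(x_0)$, where
\[
x_0=p_1\Big(z+\frac{\Var\wt X(1)}{2\wt\mu}\Big)-p_0\,\frac{pz}{\mu}.
\]
For a fixed gap $L=c-b$, minimizing \eqref{gbc} over $c$ gives the cost
\[
H(x_0)+\frac{\nu K+L^3/3}{L+z}-\frac{L^4}{4(L+z)^2}.
\]
Differentiating in $L$ and applying Theorem \ref{thm:main}, we find that the optimal barriers are
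\[
c^*=x_0+\frac{L^2}{2(L+z)},\qquad b^*=c^*-L,\qquad\text{where}\quad\frac{L^2(L^2+4zL+6z^2)}{6(L+z)}=\nu K .
\]
The last equation has exactly one positive root.

Two implications for the regulator follow. First, the gap between the barriers depends on the reorganized business only through its mean $\wt\mu$. Additional volatility during reorganization raises both barriers by the same amount, so it calls for earlier intervention with an unchanged gap. Second, the gap behaves like $(\nu K/z)^{1/2}$ for small filing costs and like $(6\nu K)^{1/3}$ for large ones.

\begin{thebibliography}{99}\small

\bibitem[Azcue et al.(2020)]{AFM20} Azcue, P., Frostig, E. and Muler, N. (2020). Optimal strategies in a production-inventory control model. arXiv:2008.06016.

\bibitem[Bayraktar and Egami(2010)]{BE10} Bayraktar, E. and Egami, M. (2010). On the one-dimensional optimal switching problem. \emph{Math. Oper. Res.} 35, 140--159.

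\bibitem[Bertoin et al.(1999)]{BHS99} Bertoin, J., van Harn, K. and Steutel, F. W. (1999). Renewal theory and level passage by subordinators. \emph{Statist. Probab. Lett.} 45, 65--69.

\bibitem[Borovkov(1981)]{Bor81} Borovkov, A. A. (1981). A limit distribution for an oscillating random walk. \emph{Theory Probab. Appl.} 25, 649--657.

\bibitem[Broadie et al.(2007)]{BCS07} Broadie, M., Chernov, M. and Sundaresan, S. (2007). Optimal debt and equity values in the presence of Chapter 7 and Chapter 11. \emph{J. Finance} 62, 1341--1377.

\bibitem[Christensen et al.(2013)]{CST13} Christensen, S., Salminen, P. and Ta, B. Q. (2013). Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159.

\bibitem[Christensen and Sohr(2020)]{CS20} Christensen, S. and Sohr, T. (2020). A solution technique for L\'evy driven long term average impulse control problems. arXiv:1909.10182.

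\bibitem[Doshi(1978)]{Doshi78} Doshi, B. T. (1978). Two-mode control of Brownian motion with quadratic loss and switching costs. \emph{Stochastic Process. Appl.} 6, 277--289.

\bibitem[Federgruen and Zheng(1993)]{FZ93} Federgruen, A. and Zheng, Y.-S. (1993). Optimal control policies for stochastic inventory systems with endogenous supply. \emph{Probab. Engrg. Inform. Sci.} 7, 257--272.

\bibitem[Feinberg and Kella(2002)]{FK02} Feinberg, E. A. and Kella, O. (2002). Optimality of $D$-policies for an $M/G/1$ queue with a removable server. \emph{Queueing Syst.} 42, 355--376.

\bibitem[Feller(1971)]{Feller71} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem[Fuhrmann and Cooper(1985)]{FC85} Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the $M/G/1$ queue with generalized vacations. \emph{Oper. Res.} 33, 1117--1129.

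\bibitem[Hern\'andez-Hern\'andez et al.(2016)]{HPY16} Hern\'andez-Hern\'andez, D., P\'erez, J.-L. and Yamazaki, K. (2016). Optimality of refraction strategies for spectrally negative L\'evy processes. \emph{SIAM J. Control Optim.} 54, 1126--1156.

\bibitem[Kyprianou(2014)]{Kyp14} Kyprianou, A. E. (2014). \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.

\bibitem[Li et al.(2020)]{LLTZ20} Li, X., Liu, H., Tang, Q. and Zhu, J. (2020). Liquidation risk in insurance under contemporary regulatory frameworks. \emph{Insurance Math. Econom.} 93, 36--49.

\bibitem[Noba et al.(2023)]{NPY23} Noba, K., P\'erez, J.-L. and Yamazaki, K. (2023). Refraction strategies in stochastic control: optimality for a general L\'evy process model. \emph{SIAM J. Control Optim.} 61.

\bibitem[Rath(1977)]{Rath77} Rath, J. H. (1977). The optimal policy for a controlled Brownian motion process. \emph{SIAM J. Appl. Math.} 32, 115--125.

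\bibitem[Rudin(1991)]{Rudin91} Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.

\bibitem[Scarf(1960)]{Scarf60} Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences 1959}, Stanford University Press, 196--202.

\bibitem[Tijms(1977)]{Tijms77} Tijms, H. C. (1977). On a switch-over policy for controlling the workload in a queueing system with two constant service rates and fixed switch-over costs. \emph{Z. Oper. Res.} 21, 19--32.

\bibitem[Vysotsky(2024)]{Vys24} Vysotsky, V. (2024). Stationary switching random walks. arXiv:2403.04620.

\bibitem[Wang et al.(2021)]{WYZ21} Wang, W., Yu, X. and Zhou, X. (2021). On optimality of barrier dividend control under endogenous regime switching with application to Chapter 11 bankruptcy. arXiv:2108.01800.

\bibitem[Wu and Chao(2014)]{WuChao14} Wu, J. and Chao, X. (2014). Optimal control of a Brownian production/inventory system with average cost criterion. \emph{Math. Oper. Res.} 39, 163--189.

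\bibitem[Xia and Yao(2026)]{XY26} Xia, H. and Yao, D. (2026). Optimal two-mode switching with setup costs for a controlled Ornstein--Uhlenbeck process. arXiv:2610.27552.

\bibitem[Zhang et al.(2020)]{ZCLW20} Zhang, A., Chen, P., Li, S. and Wang, W. (2020). Risk modelling on liquidations with L\'evy processes. arXiv:2007.01426.

\end{thebibliography}

\end{document}
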